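\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Limits of Memory in Worst-Case Adaptive Control\\ of Strict Feedback Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether memory and learning can improve the transient guarantees of a controller for a strict feedback system with unknown functions. The plant has order $n\ge4$, an exactly measured state and a bounded input. Its first two equations are known. The other functions lie between known bounds, which are distinct for $f_3$. The specification is any bounded tube for the state. We prove that in the worst case memory gives no advantage. If any causal controller meets the specification on all smooth time-invariant plants, then a memoryless sampled relay meets it, up to arbitrarily small slack, even when the functions change arbitrarily in time. When the relay cannot do so, one finite list of plants, given by neural networks with a known hidden layer, defeats every controller. The result fails if either of the first two equations is unknown. For constant bounds on all the equations, we also find the optimal trade-off between output and input peaks at large order, with a constant that is sharp in the limits of small and large gain uncertainty. Finally, we show that a controller with memory beats this trade-off by a superexponential factor when the gains are independent of the state and change with a fixed dwell time.
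\end{abstract}

\section{Introduction}

A learning system is expected to do better when it remembers what it has seen. This expectation motivates neural network (NN) adaptive control, where the weights store a model of the plant, and the recent designs that add an external memory. Any such benefit has to be measured against a controller that stores nothing. The question of this paper is whether a controller that learns can \emph{guarantee} a smaller overshoot or a shorter settling time than the best memoryless feedback with the same actuator.

We study the question for strict feedback systems. Adaptive backstepping for these systems is developed in \cite{kkk}, and its NN versions in \cite{poly,zgh}. Muthirayan and Khargonekar \cite{mk,mk2} attach a working memory to each network. They give a boundedness theorem and report faster recovery from abrupt changes in simulations. On the other hand, Ortega \cite{ortega} argued that neuro-adaptive stability proofs rest on high gain, and Bechlioulis and Rovithakis \cite{br} obtained prescribed performance with no approximator. French, Szepesv\'ari and Rogers \cite{fsr} studied how the cost of particular designs scales with the approximator. These works do not compare the best controller with memory to the best one without it.

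Such comparisons exist in other settings. For linear plants, nonlinear time-varying control does not improve robust stabilization under unstructured dynamic uncertainty \cite{kgp}. When the uncertainty is an arbitrary signal, memoryless state feedback is optimal \cite{ks,card,shamma}, but then there is nothing to learn. For an unknown \emph{fixed} function, Xie and Guo \cite{xg} found the exact capability of feedback in scalar discrete time, using a controller that stores past samples. Recent work reduces this storage to six records \cite{yao}, treats vector plants through a game \cite{liu}, and computes the exact peak in a scalar parametric problem \cite{ho}. For linear plants, peaking and the cost of learning can be exponential in the order \cite{sk,ch,tsiamis}. To our knowledge, the comparison has been open for the continuous-time plants of NN adaptive control.

Our contributions are the following.
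\begin{itemize}
\item[(i)] Our main result is that \emph{the best worst-case transient on fixed smooth plants equals the best memoryless transient on arbitrarily varying plants}. It holds for $n\ge4$, exact state measurement and bounded input, when the first two equations are known and $f_3$ is uncertain.
\item[(ii)] We show by examples that \emph{neither of the first two equations can be left unknown} in (i).
\item[(iii)] For constant bounds, we find the \emph{optimal trade-off between output and input peaks} at large $n$, sharply in the limits of small and large gain uncertainty.
\item[(iv)] We give a \emph{controller with memory that beats this trade-off} when the gains are independent of the state and have a fixed dwell time.
\end{itemize}

Section \ref{sec:prel} states the problem, and Section \ref{sec:arch} describes the controllers being compared. Section \ref{sec:main} gives the results and Section \ref{sec:disc} the examples. The proofs are in the appendix.

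\section{Problem Preliminaries}\label{sec:prel}

\subsection{Problem Setup}

Write $\bx_i=(x_1,\dots,x_i)$. The plant is
\begin{equation}\label{eq:plant}
\dot x_i=f_i(\bx_i)+g_i(\bx_i)x_{i+1}\quad(1\le i\le n),\qquad x_{n+1}=u,\qquad y=x_1 .
\end{equation}
The state is measured exactly.

\begin{assumption}\label{ass}
(i) There are known bounded $C^\infty$ functions of $\bx_i$, and a constant $g_0$, such that $\underline f_i\le f_i\le\bar f_i$ and $0<g_0\le\underline g_i\le g_i\le\bar g_i$.\\
(ii) The upper and lower bounds coincide for $i=1,2$.\\
(iii) $n\ge4$, and $\underline f_3<\bar f_3$ everywhere.
\end{assumption}

Boundedness in (i) is only a convenience, because our specifications confine the state to a ball. For $i\ge3$ put
\[
f_i=\underline f_i+w_{2i-5}(\bar f_i-\underline f_i),\qquad g_i=\underline g_i+w_{2i-4}(\bar g_i-\underline g_i).
\]
Then \eqref{eq:plant} reads $\dot x=F(x,u,w)$, where $F$ is known and $w\in\mathcal Q=[0,1]^{2n-4}$. A \emph{fixed plant} is a system \eqref{eq:plant} with time-invariant $C^\infty$ functions within the bounds. A \emph{varying plant} is given by any measurable signal $w(t)\in\mathcal Q$. Varying plants reproduce the trajectories of all fixed plants, under all sequences of abrupt changes.

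\subsection{Objective and Motivation}

A \emph{specification} consists of an input bound $U>0$ and nonempty closed sets $X(t)\subset\R^n$, $t\ge0$, with bounded union. A closed loop \emph{meets it with slack $\epsilon$} on a time interval if the solution exists there and
\[
|u(t)|\le U+\epsilon,\qquad \dist(x(t),X(t))\le\epsilon .
\]
For instance, $X(t)$ can bound $|y-y_d(t)|$ by a peak value at first, and by a small tolerance after a given settling time. These are the two measures of performance used in \cite{mk}. Our objective is to determine which specifications can be met on every fixed plant. Throughout, $\mathcal B$ is a closed ball containing the unit neighborhood of every $X(t)$.

\section{Control Architecture}\label{sec:arch}

\subsection{Controllers with Memory}

A \emph{controller} is any causal rule $u(t)=\mathcal C(t,x|_{[0,t]})$. We require only that, for the plants considered, closed loop solutions are unique on every interval $[0,t]$. Storage and computation are unlimited. The definition includes backstepping NN controllers with any well-posed update laws and any working memory, and it allows deliberate probing.

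\subsection{The Memoryless Controller}

Let $\mathcal R(x,w,s)$ be the set of states reached from $x$ in time $s$, with $w$ constant and $|u|\le U$. It is compact because $F$ is affine in $u$, and it depends continuously on $(x,w)$. For a finite list of times $\pi=(t_0<\dots<t_N)$, let $\pi'=(t_1,\dots,t_N)$ and define
\begin{equation}\label{eq:V}
V_\pi(x)=\max\Big\{\dist(x,X(t_0)),\ \max_{w\in\mathcal Q}\ \min_{z\in\mathcal R(x,w,t_1-t_0)}V_{\pi'}(z)\Big\}.
\end{equation}
The second entry is omitted when $N=0$. Each $V_\pi$ is continuous. Set
\[
\Omega(t)=\{x:\ V_\pi(x)=0\text{ for every }\pi\text{ with }t_0=t\}.
\]
This compact subset of $X(t)$ is the stable bridge, or discriminating kernel, of differential game theory \cite{ks,card}. It is independent of $t$ if $X$ is.

\begin{lemma}\label{lem:kernel}
If $x\in\Omega(t)$, $w\in\mathcal Q$ and $s>0$, then $\mathcal R(x,w,s)$ intersects $\Omega(t+s)$.
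\end{lemma}

Given gains $K_i>0$, define the backstepping errors of $v\in\R^n$ and their inner product by
\begin{equation}\label{eq:e}
e_1(v)=v_1,\qquad e_{i+1}(v)=v_{i+1}+K_ie_i(v),\qquad \langle v,v'\rangle_e=\sum_{i=1}^ne_i(v)e_i(v').
\end{equation}

\begin{lemma}\label{lem:back}
The gains can be chosen so that, for all $x,z\in\mathcal B$, $|u|\le U$ and $w\in\mathcal Q$,
\[
2\big\langle x-z,\ F(x,u-K_ne_n(x-z),w)-F(z,u,w)\big\rangle_e\le-\|x-z\|_e^2 .
\]
\end{lemma}

Fix such gains. With sampling period $h$, the memoryless controller is the relay
\begin{equation}\label{eq:relay}
u(t)=-(U+\epsilon)\sgn e_n\big(x(kh)-z_k\big),\qquad kh\le t<(k+1)h,
\end{equation}
where $z_k$ is a point of $\Omega(kh)$ nearest to $x(kh)$ in $\|\cdot\|_e$. It uses only the time and the current sample. This is the extremal aiming rule of Krasovskii and Subbotin \cite{ks}. The backstepping norm allows one sampling period to serve for all time.

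\subsection{Neural Network Plants}

For each $\rho>0$, fix finitely many smooth hidden units $\sigma_c\ge0$ on $\R^3$, with supports of diameter at most $\rho$. Their sum is at most one, and equals one at $\bx_3$ whenever $x\in\mathcal B$. Fix also a finite $\rho$-net $\mathcal Q_\rho\subset\mathcal Q$. Let $\mathcal N_\rho$ consist of the plants
\begin{equation}\label{eq:nn}
w=\sum_cW_c\,\sigma_c(x_1,x_2,x_3),\qquad W_c\in\mathcal Q_\rho .
\end{equation}
This is a \emph{finite} set of fixed plants. A controller may know the whole set, so that only the constant output weights $W_c$ are unknown to it.

\section{Limits of Memory and Performance Bounds}\label{sec:main}

We first treat general bounds and specifications. We then compute the resulting limit for constant bounds, and give a smaller class of plants on which learning overcomes it.

\subsection{Systems with General Bounds}

\begin{theorem}\label{thm:main}
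Let Assumption \ref{ass} hold, and fix a specification and a state $x^0$.

(a) Suppose $x^0\in\Omega(0)$. For every $\epsilon\in(0,1]$ and all small $h$, the relay \eqref{eq:relay} meets the specification with slack $\epsilon$ on $[0,\infty)$, for every varying plant started at $x^0$.

(b) Suppose $x^0\notin\Omega(0)$. There exist $\epsilon,\rho,T>0$ such that every controller, from every initial state within $\epsilon$ of $x^0$, fails to meet the specification with slack $\epsilon$ on $[0,T]$ for some plant in $\mathcal N_\rho$.
\end{theorem}

Thus, up to arbitrarily small slack, controllers with memory can meet on fixed plants exactly the specifications that the relay meets on varying plants. If the first two equations are also unknown, the theorem applies to each possible choice of them. So in the worst case, \emph{learning the whole plant is worth no more than being told its first two equations}.

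Part (b) is the main step. A fixed function can imitate a signal only as long as the trajectory does not return to an earlier point, and a learning controller has every reason to return. We add a small Brownian term to the signal that $f_3$ imitates. The input acts through $x_4$, so it is too slow to cancel this term. By Girsanov's theorem, the curve $\bx_3(t)$ then avoids its own past by a margin that does not depend on the controller. We fix each weight when its unit is first reached, in the spirit of the adversary of \cite{xg}. The randomness serves only to select a plant, which is itself deterministic.

Past experience does not help either, even if the same regimes recur.

\begin{corollary}\label{cor}
Let Assumption \ref{ass} hold, let $X$ be constant, and suppose $\Omega$ is empty. There are $\epsilon,T>0$ and a finite set of NN plants with the following property. For every controller and every history up to a time $t$, one abrupt change at $t$ to a member of the set makes the closed loop fail the specification with slack $\epsilon$ on $[t,t+T]$.
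\end{corollary}

\subsection{Systems with Constant Bounds}

From here on let $x(0)=0$, and let all $n$ equations be unknown, with
\begin{equation}\label{eq:const}
|f_i|\le1,\qquad 1\le g_i\le\gamma .
\end{equation}

\begin{theorem}\label{thm:trade}
For every $\gamma>1$ there are positive constants $a_-,a_+,C$, independent of $n$, with the following properties.

(a) Let $Y,U\ge1$. If a controller ensures $|y|\le Y$ and $|u|\le U$ for all time on every fixed plant satisfying \eqref{eq:const}, then
\[
\sqrt{\ln Y}+\sqrt{\ln U}\ \ge\ n\sqrt{a_-/2}-C .
\]

(b) For every $\ell\in[0,n]$ there are gains such that the static linear law $u=-K_ne_n(x)$ ensures
\[
|y|\le Ce^{a_+\ell^2/2},\qquad |u|\le Ce^{a_+(n-\ell)^2/2}
\]
for all time and all measurable signals $f_i(t),g_i(t)$ satisfying \eqref{eq:const}.

(c) As $\gamma\downarrow1$, $a_\pm=(1+o(1))\,\pi^2\big/\big(8\ln\frac1{\gamma-1}\big)$. As $\gamma\to\infty$, $a_\pm=\ln\gamma+O(1)$.
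\end{theorem}

For small $\gamma-1$, the law in (b) places the nominal poles in geometric progression with ratio $e^{a_+}$. At a fixed output bound $Y\ge C$, the coefficient of $n^2$ in its $\ln U$ is asymptotic to $\pi^2/(16\ln\frac1{\gamma-1})$. By (a), no learning controller improves this leading term.

\subsection{Systems with State-Independent Gains}

\begin{theorem}\label{thm:mem}
Let \eqref{eq:const} hold, with arbitrary measurable $f_i(t)$. Suppose that $(g_1,\dots,g_n)$ is a piecewise constant function of time whose changes are at least $\tau$ apart, where $\tau\in(0,\infty]$ is known. There is a controller that stores $n+O(1)$ real numbers and ensures, for all time,
\[
|y|\le e^{Cn},\qquad |u|\le e^{Cn}(1+n/\tau)^n .
\]
Here $C$ depends only on $\gamma$.
\end{theorem}

For fixed $\tau$, the logarithm of the larger peak is therefore $O(n\ln n)$. When the gains may be any smooth functions of the state, it is of order $n^2$, even with no abrupt change at all.

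\section{Discussion and Examples}\label{sec:disc}

The following examples show that Assumption \ref{ass}(ii) is needed for each of the first two equations. In each one, a controller with memory meets the specification on every fixed plant, but no controller meets it with small slack when the unknown function varies in time. Both have $\dot x_3=f_3+x_4$, $|f_3|\le1$ and $\dot x_4=u$. The bound $U$, and a ball containing the state, are taken large enough.

\subsection{An Unknown First Equation}

Let $\dot x_1=g_1(x_1)x_2$ with $1\le g_1\le2$, let $\dot x_2=x_3$, and let $x(0)=(0,0,1,0)$. Require $|x_2-\sin t|\le0.01$ and $|x_1|\le5$.

The controller stores $\zeta=\int_0^tx_2$. Linear high gain feedback keeps both $\zeta-(1-\cos t)$ and $x_2-\sin t$ within $0.01$ of zero. For a fixed plant, $\zeta=\int_0^{x_1}ds/g_1(s)$, so $|x_1|\le2|\zeta|<5$.

Now let $g_1=2$ when $\sin t>0$ and $g_1=1$ otherwise. The constraint on $x_2$ makes $x_1$ grow by more than one in each period, so every controller fails.

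\subsection{An Unknown Second Equation}

Let $\dot x_1=x_2$ and $\dot x_2=f_2(x_1,x_2)+x_3$, with $|f_2|\le0.1$ and $x(0)=0$. Put $\alpha=10^{-3}$. The specification asks the controller to predict the outcome of one passage. On $[3,4]$ it requires $\alpha\le|x_3|\le2\alpha$, so $s=\sgn x_3$ is constant there. At $t=3$ it requires $|x_1|\le\alpha^2$ and $\alpha\le s(x_2-1)\le2\alpha$. Finally, on $[3,4]$ it requires $s(x_2-1)\ge-\alpha$ whenever $|x_1-\frac12|<\alpha$.

If $f_2$ switches to $-0.1s$ at $t=3$, then $s(x_2-1)<-0.04$ when $x_1=\frac12$. So every controller fails.

On a fixed plant, the controller can rehearse. Since the gains are known, a short open loop input reaches any state with arbitrarily small error, and high gain feedback holds $x_3$ near any constant. The controller first runs a passage from within $\alpha^2$ of $(x_1,x_2)=(0,1)$, keeping $|x_3|\le\alpha^2$. It stores a sign $s$ such that $s(x_2-1)\ge0$ at $x_1=\frac12$, and uses this sign at $t=3$. Both passages solve $dx_2/dx_1=(f_2(x_1,x_2)+x_3)/x_2$. The second has larger $sx_2$ at $x_1=\alpha^2$ and strictly larger $sx_3$ throughout. By scalar comparison it has $s(x_2-1)\ge0$ at $x_1=\frac12$. Since $|dx_2/dx_1|<1$, the specification holds.

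\subsection{Scope of the Results}

Theorem \ref{thm:main} concerns guarantees that are uniform over the plants. It does not exclude a better response on a particular plant, or convergence at a plant-dependent rate. So it is consistent with the second order simulations of \cite{mk}. Since $\mathcal N_\rho$ is finite, part (b) remains valid under known derivative bounds that are large enough. We have not determined how large, and tight derivative bounds may make learning useful. Measurement noise and a prescribed sampling period are also outside our setting.

\section{Conclusion}

For strict feedback systems satisfying Assumption \ref{ass}, with exact state measurement and bounded input, no memory architecture improves the worst-case transient over that of a memoryless relay. A guaranteed improvement must therefore come from outside this setting. We exhibited two sources: unknown functions in the first two equations, and gains that do not depend on the state.

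\begin{thebibliography}{99}
\bibitem{kkk} M. Krsti\'c, I. Kanellakopoulos and P. Kokotovi\'c. \emph{Nonlinear and Adaptive Control Design}. Wiley, 1995.
\bibitem{poly} M. Polycarpou. Stable adaptive neural control scheme for nonlinear systems. \emph{IEEE Trans. Automat. Control}, 41, 1996.
\bibitem{zgh} T. Zhang, S. S. Ge and C. C. Hang. Adaptive neural network control for strict-feedback nonlinear systems using backstepping design. \emph{Automatica}, 36, 2000.
\bibitem{mk} D. Muthirayan and P. P. Khargonekar. Memory augmented neural network adaptive controller for strict feedback nonlinear systems. arXiv:1906.05421, 2019.
\bibitem{mk2} D. Muthirayan and P. P. Khargonekar. Memory augmented neural network adaptive controllers: performance and stability. arXiv:1905.02832, 2019.
\bibitem{ortega} R. Ortega. Some remarks on adaptive neuro-fuzzy systems. \emph{Int. J. Adapt. Control Signal Process.}, 10, 1996.
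\bibitem{br} C. Bechlioulis and G. Rovithakis. A low-complexity global approximation-free control scheme with prescribed performance for unknown pure feedback systems. \emph{Automatica}, 50, 2014.
\bibitem{fsr} M. French, C. Szepesv\'ari and E. Rogers. \emph{Performance of Nonlinear Approximate Adaptive Controllers}. Wiley, 2003.
\bibitem{kgp} P. P. Khargonekar, T. T. Georgiou and A. M. Pascoal. On the robust stabilizability of linear time-invariant plants with unstructured uncertainty. \emph{IEEE Trans. Automat. Control}, 32, 1987.
\bibitem{ks} N. N. Krasovskii and A. I. Subbotin. \emph{Game-Theoretical Control Problems}. Springer, 1988.
\bibitem{card} P. Cardaliaguet. A differential game with two players and one target. \emph{SIAM J. Control Optim.}, 34, 1996.
\bibitem{shamma} J. S. Shamma. Optimization of the $\ell^\infty$-induced norm under full state feedback. \emph{IEEE Trans. Automat. Control}, 41, 1996.
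\bibitem{xg} L.-L. Xie and L. Guo. How much uncertainty can be dealt with by feedback? \emph{IEEE Trans. Automat. Control}, 45, 2000.
\bibitem{yao} S. Yao. Universal stabilization with six records. arXiv:2611.33762, 2026.
\bibitem{liu} Z. Liu. A game-theoretic characterization of feedback capability for fully coupled vector-valued nonparametric systems. arXiv:2608.08028, 2026.
\bibitem{ho} D. Ho. Consistent model chasing is minimax optimal: the exact value of scalar adversarial adaptive control under large parametric uncertainty. arXiv:2608.13651, 2026.
\bibitem{sk} H. J. Sussmann and P. V. Kokotovi\'c. The peaking phenomenon and the global stabilization of nonlinear systems. \emph{IEEE Trans. Automat. Control}, 36, 1991.
\bibitem{ch} X. Chen and E. Hazan. Black-box control for linear dynamical systems. \emph{COLT}, 2021.
\bibitem{tsiamis} A. Tsiamis, I. Ziemann, M. Morari, N. Matni and G. Pappas. Learning to control linear systems can be hard. \emph{COLT}, 2022.
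\bibitem{aw} J.-M. Aza\"is and M. Wschebor. \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley, 2009.
\bibitem{fl} J. Freudenberg and D. Looze. Right half plane poles and zeros and design tradeoffs in feedback systems. \emph{IEEE Trans. Automat. Control}, 30, 1985.
\bibitem{newman} D. J. Newman. Rational approximation to $|x|$. \emph{Michigan Math. J.}, 11, 1964.
\end{thebibliography}

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:kernel}}

Inserting a time after $t_0$ into $\pi$ cannot decrease $V_\pi$, since the maximizer may repeat its previous $w$. Consider the compact sets $\mathcal R(x,w,s)\cap\{V_{\pi'}=0\}$, where $\pi'$ starts at $t+s$. Each is nonempty by \eqref{eq:V}. Any finitely many of them contain the set given by the union of their lists. Hence they all have a common point. $\blacksquare$

\subsection{Proof of Lemma \ref{lem:back}}

This is the usual backstepping argument \cite{kkk}. Let $v=x-z$, $e_i=e_i(v)$, $v_{n+1}=-K_ne_n$ and $e_{n+1}=0$. Let $\dot v$ denote the difference of the two vector fields. Then $\dot v_i=g_iv_{i+1}+O(|v_1|+\dots+|v_i|)$, with $g_i$ evaluated at $(x,w)$. By induction,
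\[
e_i(\dot v)=g_i(e_{i+1}-K_ie_i)+r_i,\qquad |r_i|\le C_i(|e_1|+\dots+|e_i|),
\]
where $C_i$ does not depend on $K_i,\dots,K_n$. Bound each cross term $C|e_i||e_j|$, $j<i$, by $e_j^2/n+nC^2e_i^2$. This gives $2\langle v,\dot v\rangle_e\le\sum_i(C_i'-2g_0K_i)e_i^2$, with $C_i'$ independent of $K_i,\dots,K_n$. Choose $K_i=(C_i'+1)/(2g_0)$ in turn. $\blacksquare$

\subsection{Proof of Theorem \ref{thm:main}(a)}

By Lemma \ref{lem:kernel}, every $\Omega(t)$ is nonempty. Let $D(t)$ be the $\|\cdot\|_e$-distance from $x(t)$ to $\Omega(t)$. At time $kh$ write $x=x(kh)$, $z=z_k$ and $v=x-z$, and let $\kappa$ be the relay input. Suppose that
\begin{equation}\label{eq:small}
|v|\le\epsilon,\qquad K_n|e_n(v)|\le\epsilon .
\end{equation}
The input enters $\langle v,F(x,u,w)\rangle_e$ through $e_n(v)g_nu$. So for every $w$, $\kappa$ minimizes this expression over $|u|\le U+\epsilon$. Let $w^*$ maximize $\langle v,F(x,\kappa,w)\rangle_e$. For all $w$ and all $|u|\le U$, Lemma \ref{lem:back} gives
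\[
2\langle v,F(x,\kappa,w)-F(z,u,w^*)\rangle_e\le2\langle v,F(x,u-K_ne_n(v),w^*)-F(z,u,w^*)\rangle_e\le-\|v\|_e^2 .
\]
For $0<s\le h\le1$, Lemma \ref{lem:kernel} provides a trajectory from $z$ to $\Omega(kh+s)$ with parameter $w^*$. Comparing the true trajectory with it gives
\[
D(kh+s)^2\le(1-s)D(kh)^2+Cs^2,
\]
with $C$ independent of $k$, $h$ and $w(\cdot)$. Choose $h$ so small that $\|v\|_e^2\le Ch$ implies \eqref{eq:small}. Since $D(0)=0$, induction gives $D(t)^2\le Ch$ for all $t$. Hence $\dist(x(t),X(t))\le\epsilon$. $\blacksquare$

\subsection{Proof of Theorem \ref{thm:main}(b) and Corollary \ref{cor}}

Let $B$ be a standard Brownian motion on $[0,T]$. The next lemma says that no bounded drift can steer a thrice integrated Brownian motion back onto its own path.

\begin{lemma}\label{lem:avoid}
Fix $T,\eta,M>0$, $v_0\ne0$ and $\Gamma_0\in\R^3$. There is $r>0$ with the following property. Let $A$ be any adapted $M$-Lipschitz process with $A(0)=0$. Define $\tilde\Gamma=(\tilde y,\tilde y',\tilde y'')$ by $\tilde\Gamma(0)=\Gamma_0$ and $\tilde y'''=v_0+A+\eta B$. Then, with probability at least $2/3$,
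\begin{equation}\label{eq:sep}
|\tilde\Gamma(t)-\tilde\Gamma(s)|\ge2r|t-s|\qquad(0\le s,t\le T).
\end{equation}
\end{lemma}

\emph{Proof}: First let $A=0$. We use Bulinskaya's argument \cite{aw}. A random Lipschitz map from a compact subset of $\R^d$ to $\R^{d+1}$, whose values have uniformly bounded densities, almost surely has no zero. Indeed, if its Lipschitz constant is at most $L$, a zero forces a value of norm at most $Lh$ at one of the $O(h^{-d})$ points of an $h$-net. This event has probability $O(h)$.

For $s<t$, the Gaussian variables $\int_s^t(t-\theta)^j\,dB(\theta)$, $j=1,2,3$, have nonsingular covariance and are independent of $B|_{[0,s]}$. So for every $m$, the argument applies to $\tilde\Gamma(t)-\tilde\Gamma(s)$ on $t-s\ge1/m$, and to $(\tilde y',\tilde y'')(t)$ on $t\ge1/m$. Also $\tilde\Gamma'(0)\ne0$, because $v_0\ne0$. Thus the difference quotient of the $C^1$ curve $\tilde\Gamma$, extended continuously to $s=t$, almost surely has no zero. By compactness, the probability $p(r)$ that \eqref{eq:sep} fails tends to zero with $r$.

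In general, write $A=\eta\int b\,dt$, with $b$ progressively measurable and $|b|\le M/\eta$. Let $Z=\exp(-\int_0^Tb\,dB-\frac12\int_0^Tb^2dt)$. By Girsanov's theorem, $B+\int b\,dt$ is a Brownian motion under the measure $Z\,d\mathbb P$. By Cauchy--Schwarz, \eqref{eq:sep} fails with $\mathbb P$-probability at most
\[
\big(p(r)\,\mathbb E[Z^{-1}]\big)^{1/2}\le p(r)^{1/2}e^{M^2T/(2\eta^2)} .
\]
This is below $1/3$ for small $r$. $\blacksquare$

\medskip
We now prove part (b). All constants below are independent of the controller. The resolution $\rho$ is chosen last.

\emph{Step 1: a winning signal.} Choose $\pi=(0=t_0<\dots<t_N=T)$, $N\ge1$, with $V_\pi(x^0)>0$. Let $V_j$ be the function \eqref{eq:V} for $(t_j,\dots,t_N)$, and let $w^j(x)$ be a maximizing parameter in its definition. Along a trajectory, put $w^*(t)=w^j(x(t_j))$ on $[t_j,t_{j+1})$.

There is $\epsilon_0\in(0,1]$ such that no trajectory with
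\begin{equation}\label{eq:win}
|x(0)-x^0|\le\epsilon_0,\qquad\int_0^T|w-w^*|\,dt\le\epsilon_0
\end{equation}
meets the specification with slack $\epsilon_0$ on $[0,T]$. Indeed, suppose one does. By Gronwall's inequality, $x(t_{j+1})$ is within $O(\epsilon_0)$ of $\mathcal R(x(t_j),w^*(t_j),t_{j+1}-t_j)$. While $V_j(x(t_j))>\epsilon_0$, the maximum in \eqref{eq:V} equals its second entry. Uniform continuity then gives $V_{j+1}(x(t_{j+1}))\ge V_j(x(t_j))-o(1)$ as $\epsilon_0\to0$. For small $\epsilon_0$ we obtain $\dist(x(T),X(T))\ge V_\pi(x^0)/2>\epsilon_0$, a contradiction.

\emph{Step 2: the target signal.} Since the first two equations are known, $\Gamma=(y,\dot y,\ddot y)$ is a known smooth function $\Phi(\bx_3)$. Moreover $y'''=\Psi(x,w)$, where $\Psi$ is smooth and affine in $w$, and
\[
\partial\Psi/\partial w_1=g_1g_2(\bar f_3-\underline f_3)=:\beta(\bx_3)>0 .
\]
The input does not appear in $\Psi$, because $n\ge4$. Fix $w^\circ$ in the interior of $\mathcal Q$ with $v_0:=\Psi(x^0,w^\circ)\ne0$.

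Consider trajectories that meet the specification with slack $\epsilon_0$. They stay in $\mathcal B$ and have a common Lipschitz constant. Define $\bar w$ causally as follows. It starts at $w^\circ$. After each $t_j$ it moves linearly, in time $\nu$, to $(1-\nu)w^*(t_j)+\nu w^\circ$, and stays there until $t_{j+1}$. Fix $\nu$ so small that $\int_0^T|\bar w-w^*|\le\epsilon_0/3$. The signal $\bar w$ is uniformly Lipschitz and uniformly away from the boundary of $\mathcal Q$. Put
\[
\tilde w(t)=\bar w(t)+\frac{\eta B(t)}{\beta(\bx_3(t))}\,(1,0,\dots,0),\qquad\text{so that}\qquad\Psi(x,\tilde w)=\Psi(x,\bar w)+\eta B .
\]
Let $\mathcal E$ be an event of probability at least $2/3$ on which the $\frac13$-H\"older constant of $B$ is bounded. Fix $\eta>0$ so small that on $\mathcal E$ we have $\tilde w\in\mathcal Q$ and $\int_0^T|\tilde w-\bar w|\le\epsilon_0/3$. On $\mathcal E$, the signal $\tilde w$ is $\frac13$-H\"older with some fixed constant $H$.

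\emph{Step 3: selecting the weights.} Suppose that some controller, from some initial state, meets the specification with slack $\epsilon_0$ on $[0,T]$ for every plant in $\mathcal N_\rho$. We select a plant by the following rule. At the first time $s$ when $\bx_3(s)$ lies in the support of $\sigma_c$, set $W_c$ to a point of $\mathcal Q_\rho$ nearest to $\tilde w(s)$, with ties broken in a fixed order. Units that are never reached receive a default weight.

To see that the rule is well defined, complete the weights chosen so far in any way. Follow the closed loop until it reaches the support of an unassigned unit. Up to that time all unassigned units vanish along the trajectory. By uniqueness, this part of the trajectory is the same for every completion. It determines the next assignment time and, together with the value of $B$ at that time, the next weights. There are finitely many such steps.

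The resulting process $x(t)$ is therefore adapted to $B$. For each outcome, it is the closed loop trajectory of one plant in $\mathcal N_\rho$. Let $w(t)$ be the value of \eqref{eq:nn} along it.

\emph{Step 4: the plant reproduces the target.} The process $A(t)=\Psi(x(t),\bar w(t))-\Psi(x(0),w^\circ)$ is adapted. It is Lipschitz, with a constant independent of $\rho$ and of the controller. Apply Lemma \ref{lem:avoid} with $\Gamma_0=\Phi(\bx_3^0)$, and fix an outcome in $\mathcal E$ for which \eqref{eq:sep} holds.

Let $E(t)=\max_{s\le t}|w(s)-\tilde w(s)|$, which is continuous. We have
\[
y'''-\tilde y'''=\Psi(x,w)-\Psi(x,\tilde w)+\Psi(x(0),w^\circ)-v_0 .
\]
Integrating gives
\[
\max_{[0,t]}|\Gamma'-\tilde\Gamma'|\le C_1\big(E(t)+|x(0)-x^0|\big).
\]
Put $\epsilon=\min\{\epsilon_0,\ \epsilon_0/(3T),\ r/(2C_1)\}$, and assume $|x(0)-x^0|\le\epsilon$.

Suppose $E(t)\le\epsilon$. By \eqref{eq:sep}, $|\Gamma(s)-\Gamma(s')|\ge r|s-s'|$ on $[0,t]$. Let $s\le t$ and $\sigma_c(\bx_3(s))>0$. The weight $W_c$ was set at a time $s'\le s$ when $\bx_3(s')$ was in the same support. Hence $r(s-s')\le C_2\rho$, where $C_2$ is a Lipschitz constant of $\Phi$. Since $w(s)$ is a convex combination of such weights,
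\[
E(t)\le\rho+H(C_2\rho/r)^{1/3}.
\]
Choose $\rho$ so that the right side is at most $\epsilon/2$. Since $E(0)\le\rho$, continuity gives $E(T)\le\epsilon$. With Step 2 this yields \eqref{eq:win}, which contradicts Step 1. So every controller fails with slack $\epsilon_0$, and hence with slack $\epsilon$. $\blacksquare$

\medskip
For Corollary \ref{cor}, apply part (b) at each point of the compact set $X$. Finitely many of the resulting open balls cover a neighborhood of $X$. Take the union of their plant sets, the largest $T$ and a sufficiently small $\epsilon$. A state outside this neighborhood already violates the specification. Otherwise part (b) applies, because a controller continued from a given history is again a controller. $\blacksquare$

\subsection{Proof of Theorem \ref{thm:trade}(a)}

We may assume $n\ge4$. Write $\delta=\gamma-1$.

\emph{Step 1: reduction to $\Omega$.} All trajectories with $|y|\le Y$ and $|u|\le U$ on $[0,\infty)$ lie in one ball. Otherwise, take times $t_m$ on such trajectories with $|x(t_m)|\to\infty$, and divide $x(t_m+\cdot)$ by this norm. A subsequence converges on $[0,1]$ to a nonzero solution of $\dot x_i=g_i(t)x_{i+1}$, $i<n$, with $g_i\ge1$ and $x_1\equiv0$. This is impossible.

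Let $X$ be the part of this ball where $|x_1|\le Y$. Restrict to plants with $f_1=f_2=0$ and $g_1=g_2=1$. Theorem \ref{thm:main}(b) shows that $0\in\Omega$. From any point of $\Omega$, and for any piecewise constant $w$, some input keeps the state in $\Omega$ forever. This follows by applying Lemma \ref{lem:kernel} on finer and finer grids and taking a weak-$*$ limit of the inputs.

Let $M_j=\max\{1,\max_\Omega|x_j|\}$ and $M_{n+1}=U$. For $4\le j\le n$ the value $M_j$ is attained in $\Omega$, since otherwise $f_{j-1}=g_{j-1}=1$ would make $x_{j-1}$ unbounded. Start at a point with $|x_j|=M_j$, with $f=0$, $g_j=1$ and $g_{j-1}$ constant. Then $|x_j(t)|\ge M_j-M_{j+1}t$, so $x_{j-1}$ changes by at least $g_{j-1}M_j^2/(2M_{j+1})$. Therefore
\begin{equation}\label{eq:landau}
M_j^2\le4M_{j-1}M_{j+1}\quad(2\le j\le n),\qquad \gamma M_j^2\le4M_{j-1}M_{j+1}\quad(4\le j\le n).
\end{equation}
The first inequality is trivial when $M_j=1$.

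\emph{Step 2: a local obstruction.} Call $k$ an \emph{$(a,J)$-flat index} if $J<k\le n+1-J$ and, for some $\omega>0$,
\[
M_{k+j}\le M_k\,\omega^je^{aj^2/2}\qquad(|j|\le J).
\]
Let $0<a\le1/4$ and $J=\lceil a^{-2}\rceil$. We claim that the existence of a flat index implies
\begin{equation}\label{eq:obst}
\delta\le C_0a^{-8}e^{-\pi^2/(8a)} .
\end{equation}
The constants in this step are absolute. The argument is a Poisson integral bound in the manner of \cite{fl}, applied to a difference of two trajectories.

Put $\eta=1/J$ and $\theta=(\sin\eta)/16$. Take two trajectories in $\Omega$ from one point with $|x_k|=M_k$, both with $f=0$. The first has all gains equal to one. The second has the same gains, except that $g_{k-1}=\gamma$ on $[0,\theta/\omega]$. Rescale each by $\zeta_j(t)=x_{k+j}(t/\omega)/(x_k(0)\omega^j)$, so that $|\zeta_j|\le e^{aj^2/2}$.

Let $Z_j$ be the Laplace transform of the second $\zeta_j$ minus the first. Let $D(s)=\delta\int_0^\theta e^{-st}\zeta_0\,dt$, taken on the second trajectory. For $-J\le j<J$ we have $sZ_j=Z_{j+1}$, except that $sZ_{-1}=Z_0+D$. With $S=sZ_{-1}$, this gives
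\[
S=s^jZ_{-j}\quad(1\le j\le J),\qquad S-D=s^{-j}Z_j\quad(0\le j\le J).
\]
In the sector $|\arg s|\le\pi/2-\eta$ we have $|sZ_j|\le2e^{aj^2/2}/\sin\eta$. Integration by parts gives
\[
sD/\delta=1-e^{-s\theta}+\int_0^\theta(e^{-st}-e^{-s\theta})\zeta_1\,dt .
\]
Here $|1-e^{-s\theta}|\ge\frac12\sin\eta\,\min(1,\theta|s|)$. Since $|\zeta_1|\le2$, the integral has modulus at most $4\theta\min(1,\theta|s|)$. So $|sD|\ge\delta\sin^2\eta\,\min(1,|s|)/64$ in the sector.

Let $R(z)=S(e^z)/D(e^z)$ and $\xi=\operatorname{Re}z$. For $|\operatorname{Im}z|\le\pi/2-\eta$ and the respective ranges of $j$,
\[
|R|\le C\delta^{-1}\eta^{-3}e^{|\xi|+j\xi+aj^2/2},\qquad |R-1|\le C\delta^{-1}\eta^{-3}e^{|\xi|-j\xi+aj^2/2}.
\]
Taking $j=2$ shows that $R(-\infty)=0$ and $R(+\infty)=1$. Put $b=\pi/2-2\eta$. Cauchy's estimate on discs of radius $\eta$ gives, for $|\operatorname{Im}z|\le b$,
\begin{equation}\label{eq:Rp}
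|R'(z)|\le G\,e^{|\xi|-\phi(\xi)},\qquad G=C\delta^{-1}a^{-8},\qquad\phi(\xi)=\max_{|j|\le J}(j\xi-aj^2/2).
\end{equation}
The function $\phi$ is even, convex and nonnegative. Taking $j$ nearest to $\xi/a$ gives $\phi\ge\xi^2/(2a)-a/8$ for $|\xi|\le1/a$. Taking $|j|=\lceil1/a\rceil$ gives $\phi\ge(|\xi|-1)/a$ everywhere. So $R'$ is bounded in the strip, and $\int_{|\xi|\ge3}|R'(\xi)|\,d\xi\le CGe^{-2/a}$.

The Poisson kernel of the strip at its center line, summed over both edges, is the density $(2b)^{-1}\operatorname{sech}(\pi t/2b)$. Let $N$ have this density. Its variance is $b^2$. By convexity and symmetry,
\[
\mathbb E\phi(\xi+N)\ge\mathbb E\phi(N)\ge\frac{b^2-a\mathbb E|N|^3}{2a}-\frac a8\ge\frac{\pi^2}{8a}-C .
\]
Since $\ln|R'|$ is subharmonic and bounded above, \eqref{eq:Rp} gives $|R'(\xi)|\le CGe^{-\pi^2/(8a)}$ for real $|\xi|\le3$. Hence $1\le\int_\R|R'|\le CGe^{-\pi^2/(8a)}$, which is \eqref{eq:obst}.

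If $\gamma\le10$, choose $a=a_-\le1/4$ so that \eqref{eq:obst} is false, and let $J=\lceil a^{-2}\rceil$. If $\gamma>10$, choose $a=a_-=\ln(\gamma/5)$ and $J=3$, and use the second inequality in \eqref{eq:landau}. In both cases there is no flat index.

\emph{Step 3: comparison with a parabola.} Let $p=\sqrt{2\ln Y/a}$, $q=\sqrt{2\ln U/a}$ and $\kappa=a+\ln4$. Fix $L>0$ with $aL^2/2>a/8+\kappa J^2$. Suppose $p+q<n-2L$, and put
\[
c=1+p+L,\qquad \mu_j=\ln M_j-a(j-c)^2/2 .
\]
Then $\mu_1,\mu_{n+1}\le-aL^2/2$. A maximizer $k$ has $\mu_k\ge-a/8$, so it is not an endpoint. By \eqref{eq:landau}, the second differences of $\mu$ are at least $-\kappa$, so $\mu_{k\pm j}\ge\mu_k-\kappa j^2$. Hence $k$ is more than $J$ away from both ends. Maximality now says that $k$ is flat, with $\omega=e^{a(k-c)}$. This contradiction proves $p+q\ge n-2L$. $\blacksquare$

\subsection{Proof of Theorem \ref{thm:trade}(b) and (c)}

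\emph{Any $\gamma$.} Let $a=a_+=\ln(16\gamma)$, $E_i=3e^{a(i-1-\ell)^2/2}$ and $K_i=2E_{i+1}/E_i$. Then $K_i=16\gamma K_{i-1}$. With $e_i=e_i(x)$ and $e_0=e_{n+1}=0$,
\[
\dot e_i=g_i(e_{i+1}-K_ie_i)+f_i+K_{i-1}\dot e_{i-1}.
\]
In the box $|e_i|\le E_i$, induction on $i$ gives
\[
|f_i+K_{i-1}\dot e_{i-1}|\le1+E_{i+1}/2<E_{i+1},\qquad|\dot e_i|\le4\gamma E_{i+1}.
\]
On the face $e_i=E_i$, the first term of $\dot e_i$ is at most $-E_{i+1}$, so $\dot e_i<0$. The opposite face is symmetric. The box is therefore invariant, and $|y|\le E_1$, $|u|\le2E_{n+1}$.

\emph{Small $\delta=\gamma-1$.} We use geometrically spaced poles, as in Newman's rational approximation \cite{newman}. Let $0<a\le1/4$ and $p=e^{-a}$. By the $q$-binomial theorem,
\[
\chi(s):=\prod_{l=1}^n(1+se^{a(\ell-l)})=\sum_{k=0}^nb_ks^k,\qquad b_k=e^{a\ell k-ak(k+1)/2}\binom nk_p,
\]
where $1\le\binom nk_p\le\Pi:=\prod_{j\ge1}(1-p^j)^{-1}$. Take
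\[
K_k=\frac{b_{k-1}}{b_k}=e^{a(k-\ell)}\frac{1-p^k}{1-p^{n-k+1}},\qquad\text{so that}\qquad K_{k+1}\ge e^aK_k .
\]
The control law is $\sum_kb_kx_{k+1}=0$. Write the plant as $\dot x_i=x_{i+1}+d_i$, where $|d_i|\le1+\delta|x_{i+1}|$. Let $P_m=b_ms^m/\chi$ and $T_i=\sum_{m<i}P_m$. The transfer function from $d_i$ to $x_{k+1}$ is
\[
H_{ki}=s^{k-i}(1-T_i)\quad(k<i),\qquad H_{ki}=-s^{k-i}T_i\quad(k\ge i).
\]
Let $\|\cdot\|_1$ denote the $L^1$ norm of the impulse response. We first bound $\|T_i\|_1$.

Put $\vartheta=\pi/2+a$. The function $\psi(t)=\ln\big((1+e^t)/|1+e^{t+\mathrm i\vartheta}|\big)$ is even and decreases in $|t|$. Its integral is $2\sum_{m\ge1}(-1)^{m+1}(1-\cos m\vartheta)/m^2=\vartheta^2/2$. So its sum over any grid of spacing $a$ is at most $\psi(0)+\vartheta^2/(2a)$. On the rays $s=re^{\pm\mathrm i\vartheta}$, this gives $\chi(r)/|\chi(s)|\le\Lambda:=Ce^{\pi^2/(8a)}$.

Since the $K_k$ increase, $|1-T_i|\le\Lambda r/K_i$ and $|T_i|\le\Lambda K_i/r$ on these rays. Hence
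\[
\big|T_i-(1+s/K_i)^{-1}\big|\le(\Lambda+2)\min(r/K_i,K_i/r).
\]
All poles are real and negative, so the Laplace transform can be inverted along the rays. There $\int_0^\infty|e^{st}|\,dt=1/(r\sin a)$. It follows that $\|T_i\|_1\le C\Lambda/a$ for $i\le n$, and so $\|P_m\|_1\le C\Lambda/a$ for $m<n$.

Next, $s^{k-i}P_m=(b_m/b_{m+k-i})P_{m+k-i}$. If $k<i\le m$ or $m<i<k$, then $0\le m+k-i<n$, and the growth of the $K_k$ gives
\[
\frac{b_kb_m}{b_ib_{m+k-i}}\le p^{|m-i||k-i|}.
\]
Sum over $m$, and use $H_{ii}=-T_i$ for $k=i$. We obtain $(b_k/b_i)\|H_{ki}\|_1\le C\Lambda a^{-2}p^{\max(k-i,0)}$.

Let $N_k=\delta^{-1}\Pi e^{a(k-\ell)^2/2}\big/\binom nk_p$. These weights are at least $1/\delta$ and are proportional to $p^{k/2}/b_k$. Therefore
\[
\sum_i\|H_{ki}\|_1\frac{N_i}{N_k}\le C\Lambda a^{-2}\sum_ip^{|k-i|/2}\le C_3a^{-3}e^{\pi^2/(8a)},
\]
with $C_3$ absolute. For small $\delta$, choose $a=a_+$ so that the right side equals $1/(2\delta)$. Let $m(t)=\max_k\max_{[0,t]}|x_{k+1}|/N_k$. On $[0,t]$ we have $|d_i|\le\delta(1+m)N_i$, so $m\le(1+m)/2$. Thus $|y|\le N_0$ and $|u|\le N_n$, which proves (b).

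For small $\delta$, choose $a_-$ so that the right side of \eqref{eq:obst} equals $\delta/2$. Both constants then satisfy $\pi^2/(8a_\pm)=\ln(1/\delta)+O(\ln\ln(1/\delta))$. For large $\gamma$ they are $\ln(\gamma/5)$ and $\ln(16\gamma)$. This proves (c). $\blacksquare$

\subsection{Proof of Theorem \ref{thm:mem}}

We use the maximum norm. For an estimate $\hat g\in[1,\gamma]^n$, let $u=-k(\hat g)x$ place all poles of the estimated chain at $-2$. In the coordinates $(d/dt+2)^jy$, $0\le j<n$, its closed loop matrix $\hat A$ is a Jordan block. This coordinate change and its inverse have norm $e^{O(n)}$. So there is $P=e^{O(n)}$, $P\ge1$, with $\|k(\hat g)\|\le P$ and $\|e^{\hat At}\|\le Pe^{-t}$. If $|g-\hat g|\le1/(2P^2)$ from time $t_1$ on, Gronwall's inequality gives
\begin{equation}\label{eq:env}
|x(t)|\le Pe^{-(t-t_1)/2}|x(t_1)|+2P .
\end{equation}

The controller runs in cycles, each made of a probe and a regulation phase. At the start of a cycle it records $r=1+|x|$. It then applies $u=Gr$ for $n$ time units, where $G=8\gamma P^2e^{\gamma n}$. During this probe $|x|\le(G+1)e^{\gamma n}r$. If $g$ is constant during the probe, then at its end $t_1$,
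\[
\Big|x_i(t_1)-Gr\,g_i\cdots g_n\frac{n^{n+1-i}}{(n+1-i)!}\Big|\le e^{\gamma n}r .
\]
Since $n^j/j!\ge1$ for $j\le n$, this determines each product $g_i\cdots g_n$ with relative error at most $e^{\gamma n}/G$. The controller stores the successive ratios, clipped to $[1,\gamma]$, as $\hat g$. An undefined ratio is set to one. For constant $g$, the error is at most $4\gamma e^{\gamma n}/G=1/(2P^2)$. The controller then applies $u=-k(\hat g)x$ until $|x|$ reaches twice the right side of \eqref{eq:env}, and starts a new cycle.

By \eqref{eq:env}, every completed cycle has a change of $g$ in its interior. So the lengths of consecutive completed cycles satisfy $T_j+T_{j+1}\ge\tau$. The recorded amplitudes satisfy $r_0=1$ and $r_{j+1}\le Q(e^{-T_j/2}r_j+1)$, for some $Q=e^{O(n)}$ with $Q\ge1$. Hence
\[
r_{j+2}\le Q^2e^{-\tau/2}r_j+2Q^2 .
\]
If $\tau\ge\tau_0:=2\ln(2Q^2)$, then all $r_j\le4Q^2$. During cycle $j$, completed or not, $|x|$ and $|u|$ are at most $e^{O(n)}r_j$. So both are at most $e^{O(n)}$ for all time.

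If $\tau<\tau_0$, let $\omega=\tau_0/\tau$ and apply this controller to the variables $\omega^{1-i}x_i(t/\omega)$, $1\le i\le n+1$. They satisfy \eqref{eq:plant} and \eqref{eq:const}, with dwell time $\tau_0$. Undoing the scaling keeps the output bound and multiplies the input bound by $\omega^n$. Since $\tau_0=O(n)$, the theorem follows. $\blacksquare$

\end{document}
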